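# Greedy Mixture Approximation: Optimal Rates without Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm of Li and Barron approximates a distribution in Kullback–Leibler divergence by adding one mixture component at a time. It is a basic tool in mixture density estimation and a standard way to compute the reverse information projection behind optimal e-variables. Its $O(1/k)$ guarantee, from 1999, assumes bounded likelihood ratios between the components. We determine its behavior without this assumption. For every dictionary and every start of finite divergence, $k$ steps come within $8m/k+O(k^{-2})$ of the best $m$-component mixture. Against continuous mixtures with variance constant $c^2$, and from a start that dominates the mixture up to a constant, the worst-case rate is $(c^2/k)\log(k/c^2)$. Both rates have matching lower bounds. We also turn the iterates into exactly valid e-variables of nearly optimal growth, and give risk bounds that need no lower bound on the densities.

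## 1 Introduction

A mixture of simple densities can approximate a complicated distribution $P$, but fitting all its components at once is a hard nonconvex problem. Li and Barron [11, 12] proposed to fit them one at a time. They proved that after $k$ steps the greedy mixture $q_k$ satisfies, for every mixture $q=\int\phi_\theta\,dW(\theta)$,
$$
D(P\|q_k)\le D(P\|q)+\frac{4c^2\log(3\sqrt e\,V)}{k}, \tag{1}
$$
where
$$
c^2=\mathbb E_P\frac{\int\phi_\theta^2\,dW}{q^2},\qquad V=\sup_{\theta,\theta',x}\frac{\phi_\theta(x)}{\phi_{\theta'}(x)} .
$$

The constant $V$ is infinite for most dictionaries used in practice. Two distinct Gaussians on the line make it infinite, and so do two densities with different supports. Later analyses weaken the assumption or change the loss. All those we know for a general $P$ and the Kullback–Leibler loss still control the likelihood ratios of the components in some form. This leaves two questions open. Does the algorithm converge for an arbitrary dictionary, and what is the right replacement for (1)?

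We answer both. Our contributions are the following.

- We prove an $O(m/k)$ bound against every $m$-component mixture, with no condition on its components or weights. It follows that the algorithm converges to the reverse information projection from any start of finite divergence.
- For continuous mixtures we remove $\log V$ from the leading term of (1). Apart from the variance function that defines $c^2$, only the ratio of $q$ to the *initial* density remains.
- We prove matching lower bounds. The rate $m/k$ is optimal among methods that find components through the greedy oracle. Our worst-case rate for continuous mixtures is optimal among all $k$-component mixtures.
- We construct exact e-variables from the iterates, and prove risk bounds for estimation from a sample.

### 1.1 Related work

Zhang [18] and Rakhlin, Panchenko and Mukherjee [14] analyze greedy mixtures under bounds on the densities or their ratios. The closest results are those of Brinda [2] and of Lardy, Grünwald and Harremoës [8]. They replace $\log V$ by a pointwise log-ratio of components inside an expectation, which must stay bounded along the run. Chong, Nguyen and Nguyen [3] avoid lower bounds on the densities by changing the loss to a lifted divergence on a compact domain.

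The algorithm is a relative of the Frank–Wolfe method, and our recursion and certificate follow the pattern of its analysis in [7]. For the average log-likelihood of $n$ observations, the analysis of Zhao and Freund [19] needs no ratio bound, and its leading term is $O(n/\varepsilon)$ Frank–Wolfe steps. With the greedy oracle we replace $n$ by the number of components of the comparator and allow any $P$.

The reverse information projection yields the e-variable of largest expected logarithm [6, 9], and Li's algorithm remains a common way to compute it [8, 15]. Lardy et al. [8] show that near-optimal mixtures give approximate e-variables under moment conditions on likelihood ratios. Our e-variables are exact.

Compton et al. [4] obtain optimal estimation rates without ratio bounds for finite dictionaries and well-specified targets. They do not study greedy approximation. Orseau, Lattimore and Legg [13] handle unbounded ratios in online prediction through a reverse Jensen inequality. Lemma 2(a) is a close variant of their inequality, and Theorem 9(b) uses their Soft-Bayes algorithm.

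Section 2 states the problem and Section 3 the inequalities that replace boundedness. Section 4 contains the convergence results and their applications, and Section 5 the lower bounds. Proofs are in the appendix.

**Notation.** For functions on the sample space, $\mathbb E$ is expectation under $P$. We write $a^+=\max(a,0)$ and $\log_+a=(\log a)^+$. An *$m$-mixture* is a convex combination of at most $m$ elements of the dictionary.

## 2 Mixture Approximation Problem Setting

The dictionary $\{\phi_\theta:\theta\in\Theta\}$ is a jointly measurable family of finite-valued probability densities with respect to a $\sigma$-finite measure. Its elements are called *atoms*, and $\mathcal C$ is the set of their finite mixtures. The target $P$ is any probability measure, possibly an empirical one. We fix an initial atom $q_1$ and assume only the following.

**A1.** We have $q_1>0$ $P$-almost surely, and $\mathbb E\log_+(\phi_\theta/q_1)<\infty$ for each $\theta$.

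When $P$ has a density $p$, write $D(q)=\mathbb E\log(p/q)$. Then A1 follows from $D(q_1)<\infty$, because $\log_+(\phi_\theta/q_1)\le\phi_\theta/p+\log_+(p/q_1)$. If no atom has finite divergence but some member of $\mathcal C$ does, that member can be added to the dictionary without changing $\mathcal C$.

We measure an iterate $q_k$ against a comparator $q$ by
$$
\Delta_k(q)=\mathbb E\log(q/q_k).
$$
This equals $D(q_k)-D(q)$ when $D(q_k)$ is finite. The best comparator is described by the following known result.

**Theorem 1** (Li [11]; see also [6, 8]). *Suppose $D^\star=\inf_{q\in\mathcal C}D(q)<\infty$. There is a function $q^\star$, positive $P$-almost surely, with $D(q^\star)=D^\star$ and $\mathbb E[q/q^\star]\le1$ for all $q\in\mathcal C$. If $q^{(n)}\in\mathcal C$ and $D(q^{(n)})\to D^\star$, then $\mathbb E|\log(q^{(n)}/q^\star)|\to0$.*

The function $q^\star$ is the *reverse information projection* of $P$.

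## 3 Reverse Jensen Inequalities for Unbounded Densities

A curvature-based analysis expands the logarithm around the current iterate. The remainder is uncontrolled wherever the iterate is much smaller than the comparator. At those points, however, a new atom also gains the most. The next lemma sets the two effects against each other.

**Lemma 2.** *Let $\beta>0$.*

*(a) For all $w_1,\dots,w_m>0$ and $\rho_1,\dots,\rho_m\ge0$,*
$$
\sum_i(w_i+\beta)\log(1+\beta\rho_i)\ge\beta\Big(1+\log\sum_iw_i\rho_i\Big).
$$

*(b) Let $R\ge0$ be a random variable with mean $\rho>0$ and second moment at most $s\rho^2$. If $\beta s<1$, then*
$$
\mathbb E\log(1+\beta R)\ge\beta(1+\log\rho-\beta s).
$$

The error term in (b) does not depend on $\rho$, which will be the ratio of the comparator to the iterate.

Call a pair of functions $(q,s)$ *admissible* if the following hold.

- We have $0<q<\infty$ $P$-almost surely, and both $s$ and $\ell:=\log_+(q/q_1)$ are $P$-integrable.
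- There are probability measures $W_n$ on $\Theta$ such that, $P$-almost surely,
$$
\int\phi_\theta\,dW_n\to q,\qquad \limsup_n\int\phi_\theta^2\,dW_n\le s\,q^2 .
$$

Cauchy–Schwarz gives $s\ge1$. Throughout, $c^2$ is any finite number with $c^2\ge\mathbb Es$. The choice $W_n=W$ and $s=q^{-2}\int\phi_\theta^2\,dW$ recovers the constant in (1). We allow limits in order to cover $q^\star$, which need not be a mixture.

**Lemma 3.** *Let $X\sim P$, and let $Y>0$ be a random variable on the same space with $\log(Y/q_1(X))$ integrable. For $\beta>0$ put*
$$
G=\sup_\theta\mathbb E\log\Big(1+\beta\frac{\phi_\theta(X)}{Y}\Big),\qquad\Delta=\mathbb E\log\frac{q(X)}{Y}.
$$

*(a) If $q$ is an $m$-mixture, then $(1+\beta m)\,G\ge\beta(1+\Delta)$.*

*(b) If $(q,s)$ is admissible, then $(1+\beta(c^2+1))\,G\ge\beta(1+\Delta-e(\beta))$, where*
$$
e(\beta)=\beta c^2+\mathbb E\Big[\Big(\ell+\log_+\frac1{\beta c^2}\Big)\mathbf 1\{\beta s\ge1\}\Big].
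$$

## 4 The Greedy Algorithm for Arbitrary Dictionaries

The *greedy oracle* takes a density $q'$ and a number $\beta>0$. It returns an atom $\phi$ maximizing the *score* $\mathbb E\log(1+\beta\phi/q')$, or equivalently the expected log-likelihood of $(q'+\beta\phi)/(1+\beta)$. As in [8, 12], we assume that the maximizers exist. Approximate maximizers are treated below.

> **Algorithm 1: Greedy mixture approximation** [11, 12]
>
> Start from the atom $q_1$. For $k=1,2,\dots$, perform one of the following.
>
> *Variant 0.* Set $\beta_k=2/k$, obtain $\phi$ from the oracle at $(q_k,\beta_k)$, and set $q_{k+1}=(q_k+\beta_k\phi)/(1+\beta_k)$.
>
> *Variant 1.* Choose $q_{k+1}\in\mathcal C$ with expected log-likelihood at least that of every $(q_k+\beta\phi_\theta)/(1+\beta)$, for $\beta\ge0$ and $\theta\in\Theta$.

Variant 0 gives the new atom the usual weight $2/(k+2)$. Variant 1 covers joint optimization of the atom and its weight, optionally followed by refitting all weights.

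**Theorem 4.** *Assume A1 and let $q$ be any $m$-mixture. Variant 0 satisfies, for all $k\ge1$,*
$$
\Delta_k(q)\le\frac{8m}{k}+\frac{16m^2\,\Delta_1(q)^+}{k^2}.
$$
*Variant 1 satisfies $\Delta_{k+1}(q)\le\varepsilon$ whenever*
$$
k\ge\frac{4m}{\varepsilon}+2m\log_+\frac{\Delta_1(q)^+}{\varepsilon}.
$$

**Corollary 5.** *For every dictionary and every $P$ with $D(q_1)<\infty$, both variants satisfy $D(q_k)\to D^\star$ and $\mathbb E|\log(q_k/q^\star)|\to0$.*

**Discussion:** The bound does not involve the dimension, the size of the dictionary, the weights of $q$, or any bound on likelihood ratios. It applies to Gaussians with unrestricted means and covariances. It also applies when every atom after the first has infinite divergence from $P$.

Exact maximization is not essential. In Variant 0 it suffices that the chosen atom score at least as much as $q_1$, and at least $1/(1+\tau\beta_k)$ times the supremum. The bound then holds with $(1+3\tau)m$ in place of $m$.

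We now turn to continuous mixtures.

**Theorem 6.** *Assume A1, let $(q,s)$ be admissible, and put $s_k=\min(s,k)$. Variant 0 satisfies, for all $k\ge1$,*
$$
\Delta_k(q)\le\frac{24c^2}{k}+\frac{64c^4\,\mathbb E\ell}{k^2}+\frac{16}{k^2}\,\mathbb E\Big[s_k^2\Big(\ell+\log_+\frac{s_k}{c^2}\Big)\Big].
$$

**Corollary 7.** *In the setting of Theorem 6, the following hold.*

*(a) If $\mathbb E[s(\ell+\log s)]<\infty$, then $\limsup_k k\,\Delta_k(q)\le24c^2$.*

*(b) If $q\le e^Bq_1$ with $B\ge1$, then for $k\ge c^2$,*
$$
\Delta_k(q)\le104\,\frac{c^2}{k}\Big(B+\log\frac{k}{c^2}\Big).
$$

*(c) With $q$, $c^2$ and $V<\infty$ as in (1), for $k\ge c^2$,*
$$
\Delta_k(q)\le\frac{c^2}{k}\Big(24+96\min\Big(1,\frac Vk\Big)\log V\Big).
$$

**Discussion:** Part (b) asks only that one atom dominate the comparator, so the other atoms may vanish on large sets. Section 5 shows that both $B$ and the logarithm are necessary. Part (c) recovers (1) up to a constant. It also shows that the factor $\log V$ eventually disappears even when it is finite.

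### 4.1 Computing Exact E-Variables

An *e-variable* for the null hypothesis $\{\phi_\theta\}$ is a function $E\ge0$ with $\int E\phi_\theta\le1$ for all $\theta$. Its *growth* is $\mathbb E\log E$. The largest possible growth is $D^\star$, attained by $p/q^\star$ [6].

The natural substitute $p/q_k$ can be far from valid. On $\{0,1\}$, let $P$, $q_1$ and a second atom $\phi$ give the point $1$ probability $\epsilon$, $\epsilon^2$ and $1$, respectively. At $q_1$, the score of $\phi$ is $\epsilon\log(1+\beta/\epsilon^2)$, while that of $q_1$ is $\log(1+\beta)$. So for any fixed $k$ and small enough $\epsilon$, Variant 0 has $q_k=q_1$, and $\int(p/q_k)\phi=1/\epsilon$.

We repair this with a measurable envelope $H\ge\sup_\theta\phi_\theta$, the maximized likelihood that also appears in universal inference [16]. Let $G_j$ be the score attained at step $j$ of Variant 0, and define
$$
E_j=\frac{\beta_j}{G_j}\cdot\frac{p}{q_j+\beta_jH},\qquad
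\bar E_k=\frac{\sum_{j=k}^{2k-1}\beta_jE_j}{\sum_{j=k}^{2k-1}\beta_j},
$$
with $E_j=0$ where $p=0$.

**Theorem 8.** *Suppose $D(q_1)<\infty$. Every $E_j$ and every $\bar E_k$ is an e-variable, and*
$$
D^\star-\mathbb E\log\bar E_k\le D(q_k)-D^\star+2\,\mathbb E\log\Big(1+\frac{2H}{k\,q^\star}\Big).
$$
*The right side tends to zero if $\mathbb E\log_+(H/p)<\infty$. For a dictionary of $M$ atoms and $H=\max_\theta\phi_\theta$, it is at most*
$$
\frac{12M}{k}+\frac{16M^2D(q_1)}{k^2}.
$$

**Discussion:** The normalizing constant is the score that the algorithm already computes. It plays the role of the Frank–Wolfe duality gap.

There is also a rate for infinite dictionaries when $\mathbb E[H/q^\star]<\infty$. A subsequence of the iterates converges to $q^\star$ almost surely, and $\phi_\theta^2\le H\phi_\theta$. Hence $(q^\star,H/q^\star)$ is admissible, and Theorem 6 bounds $D(q_k)-D^\star$.

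### 4.2 Estimating from a Sample

Let $X_1,\dots,X_n$ be independent draws from $P$, and fix $q_1$ in advance with $D(q_1)<\infty$. Let $\psi_1,\dots,\psi_N$, with $N\ge3$, be densities such that every atom is at most $(1+1/n)\psi_i$ for some $i$. For a finite dictionary these can be the atoms themselves.

We consider two estimators. The first, $\hat q_k$, is Variant 0 run on the empirical measure, with measurable choices. The second is $\hat p=n^{-1}\sum_{t\le n}\hat p_t$, the average of the Soft-Bayes predictions [13]
$$
\hat p_t=\sum_iw_t(i)\psi_i,\qquad w_1(i)=\frac1N,\qquad w_{t+1}(i)=w_t(i)\,\frac{1+\beta\psi_i(X_t)/\hat p_t(X_t)}{1+\beta}.
$$
Write $\mathbf E$ for expectation over the sample and $h^2(p,q)=1-\int\sqrt{pq}$.

**Theorem 9.** *(a) For every $m$-mixture $q$, with $\ell=\log_+(q/q_1)$,*
$$
\mathbf E\,h^2(p,\hat q_k)\le D(q)+\frac{8m}k+\frac{16m^2\,\mathbb E\ell}{k^2}+\frac{2k\log N+3}{n}.
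$$

*(b) Let $(q,s)$ be admissible, suppose $r:=\sqrt{c^2\log N/n}\le1$, and take $\beta=r/c^2$. Then*
$$
\mathbf E\,D(\hat p)\le D(q)+12r+\mathbb E\big[(\ell+\log(1/r))\,\mathbf 1\{s\ge c^2/r\}\big].
$$

**Discussion:** Neither part assumes that $P$ is a mixture. The last term in (b) is $o(r)$ under the condition of Corollary 7(a). This gives a square-root rate of the kind proved in [12, 14], with leading constant one and no factor depending on $V$. For the greedy estimator itself, our bound is in Hellinger loss.

## 5 Matching Lower Bounds

**Theorem 10.** *(a) Let $m$ be even and $k\ge m$. There are a finite dictionary, an $m$-mixture $p$ with $D(q_1)=\log2$, and a tie-breaking rule for the greedy oracle with the following property. Suppose a method makes at most $k$ oracle calls, each at a mixture of $q_1$ and previously returned atoms, and outputs such a mixture $q'$. Then*
$$
D(q')\ge\frac{m}{64k}.
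$$

*(b) Let $B\ge1$, $c^2\ge2$, and let $k\ge c^2$ be an integer. There are a finite dictionary and a mixture $p\le e^Bq_1$ with variance constant $c^2$ such that every $k$-mixture $q'$ satisfies*
$$
D(q')\ge\frac{c^2}{8k}\Big(B+\log\frac k{c^2}\Big).
$$

**Discussion:** Part (a) shows that no choice of step sizes or reweighting improves the leading order in Theorem 4. Part (b) matches Corollary 7(b) in all three parameters. In particular, (1) becomes false if its logarithmic factor is replaced by a universal constant.

The linear Frank–Wolfe oracle, which maximizes $\mathbb E[\phi/q']$, admits no analogue of Theorem 4. Let $P$ be uniform on $n$ points. Take as atoms $P$, the point masses, and $q_1=(P+\delta_*)/2$, where $*$ is an extra point. The linear score of $P$ is the average of those of the point masses, so the oracle may always return a point mass. After $n/2$ calls, any resulting mixture has $q'/p\le1/2$ on half of the points. Identity (4) below then gives $D(q')>0.09$, although $m=1$.

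## 6 Conclusion

The Li–Barron algorithm needs no bound on likelihood ratios. It converges from every start of finite divergence, at the optimal order $m/k$ against finite mixtures and the optimal worst-case order against continuous ones. Its scores also provide exact e-variables. We count oracle calls, each of which may be a hard nonconvex problem. We do not claim that the numerical constants, or the bounds of Sections 4.1 and 4.2, are optimal.

## A Proof of Lemmas 2 and 3

**Proof of Lemma 2.** (a) Let $\rho=\sum_iw_i\rho_i$. We may assume $\rho>0$. For $y>0$, concavity of the logarithm and the inequality $\log(1+y)\ge y/(1+y)$ give
$$
\log(1+y\rho)\ge\log(1+y)+\frac y{1+y}\log\rho\ge\frac y{1+y}(1+\log\rho).
$$
Put $a_i=w_i\rho_i/\rho\in[0,1]$ and $y_i=\beta/w_i$, so that $\beta\rho_i=a_iy_i\rho$. By concavity again,
$$
\log(1+\beta\rho_i)\ge a_i\log(1+y_i\rho)\ge a_i\,\frac{\beta}{w_i+\beta}\,(1+\log\rho).
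$$
Multiply by $w_i+\beta$ and sum, using $\sum_ia_i=1$.

(b) The function
$$
g(x)=\frac{\log(1+\beta x)}{x}=\int_0^\beta\frac{dt}{1+tx}
$$
is convex and decreasing on $[0,\infty)$. Apply Jensen's inequality under the law with density $R/\rho$. With $z=\beta s<1$,
$$
\mathbb E\log(1+\beta R)=\rho\,\mathbb E\Big[\frac R\rho\,g(R)\Big]\ge\rho\,g(s\rho)=\frac{\log(1+z\rho)}s .
$$
Write $1+z\rho=(1-z)\cdot\frac1{1-z}+z\rho$. Concavity gives
$$
\log(1+z\rho)\ge-(1-z)\log(1-z)+z\log\rho\ge z(1-z+\log\rho).
$$
Dividing by $s$ proves the claim. ∎

**Proof of Lemma 3.** As in [10, 12], we bound the best score from below by an average of scores. Let $f=\log(q(X)/Y)$. Its positive part is integrable. Both claims are trivial if $\Delta=-\infty$, so assume that $f$ is integrable.

(a) Write $q=\sum_iw_i\phi_i$ with positive weights. Apply Lemma 2(a) with $\rho_i=\phi_i(X)/Y$ and take expectations. The coefficients $w_i+\beta$ sum to at most $1+\beta m$, and $G\ge0$.

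(b) Let $S$ be the event $\{\beta s(X)<1\}$, and put
$$
U_n=\int\log\big(1+\beta\phi_\theta(X)/Y\big)\,dW_n(\theta)\ge0.
$$
Tonelli's theorem gives $\mathbb EU_n\le G$. Almost surely on $S$, Lemma 2(b) applies for all large $n$ to $R=\phi_\theta(X)/Y$ with $\theta\sim W_n$. It yields $\liminf_nU_n\ge\beta(1+f-\beta s)$. By Fatou's lemma,
$$
G\ge\beta\,\mathbb E[(1+f)\mathbf 1_S]-\beta^2c^2 .
$$
On the complement of $S$ we use the atom $q_1$. Lemma 2(a) with the single weight $w_1=\beta c^2$ gives
$$
\beta(c^2+1)\log\Big(1+\beta\frac{q_1(X)}Y\Big)\ge\beta\Big(1+\log\frac{\beta c^2q_1(X)}Y\Big)\ge\beta\Big(1+f-\ell-\log_+\frac1{\beta c^2}\Big).
$$
The left side is nonnegative, so its integral over the complement of $S$ is at most $\beta(c^2+1)G$. Adding the two bounds proves the claim. ∎

## B Proof of Main Results

Write $\Delta_j=\Delta_j(q)$. In both variants $\log(q_j/q_1)$ is integrable. Its positive part is integrable by A1. In Variant 0 it is bounded below, and in Variant 1 its mean is nonnegative. Lemma 3 therefore applies with $Y=q_j(X)$. We may assume that every $\Delta_j$ is finite, since otherwise they all equal $-\infty$.

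The next lemma is a version of the standard Frank–Wolfe recursion [5, 7].

**Lemma 11.** *Let $A\ge1$ and $e_j\ge0$. Suppose the scores of Variant 0 satisfy*
$$
(1+\beta_jA)\,G_j\ge\beta_j(1+\Delta_j-e_j)\quad\text{for all }j.
$$
*Then for all $k\ge1$,*
$$
\Delta_k\le\frac{8A}k+\frac{16A^2\Delta_1^+}{k^2}+\frac4{k^2}\sum_{j<k}je_j .
$$

*Proof.* The atom $q_1$ is a candidate at every step. By concavity,
$$
\mathbb E\log(q_{j+1}/q_1)\ge(1+\beta_j)^{-1}\,\mathbb E\log(q_j/q_1).
$$
By induction these means are nonnegative, so $\Delta_j\le\Delta_1$ for all $j$.

The update rule gives
$$
\Delta_{j+1}=\Delta_j-G_j+\log(1+\beta_j). \tag{2}
$$
The hypothesis and $\log(1+\beta_j)\le\beta_j$ now imply
$$
\Delta_{j+1}\le\Delta_j-\frac{\beta_j}{1+\beta_jA}\,(\Delta_j-e_j-\beta_jA). \tag{3}
$$
The fraction equals $2/(j+2A)$. Put $a_j=(j+2A-1)(j+2A-2)$ and $j_0=\lceil2A\rceil-1\ge1$. For $j\ge j_0$ we have $j+2A-1\le2j$, so multiplying (3) by $a_{j+1}$ yields
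$$
a_{j+1}\Delta_{j+1}\le a_j\Delta_j+2(j+2A-1)\Big(e_j+\frac{2A}j\Big)\le a_j\Delta_j+4je_j+8A .
$$
For $k\ge j_0$, sum over $j_0\le j<k$, and use $a_{j_0}\le16A^2$, $\Delta_{j_0}\le\Delta_1^+$ and $a_k\ge k^2$. For $k<j_0$, the claim follows from $\Delta_k\le\Delta_1$ and $k<2A$. ∎

**Proof of Theorem 4.** For Variant 0, combine Lemma 3(a) with Lemma 11, taking $A=m$ and $e_j=0$. For the approximate oracle described after Corollary 5, note that $\beta_j\le2$ implies
$$
(1+\tau\beta_j)(1+\beta_jm)\le1+\beta_j(1+3\tau)m,
$$
so the same proof applies with $A=(1+3\tau)m$.

In Variant 1 the sequence $\Delta_j$ is nonincreasing, and (3) holds with $A=m$, $e_j=0$ and any $\beta>0$ in place of $\beta_j$. If $\Delta_j>0$, the choice $\beta=\Delta_j/(2m)$ gives
$$
\Delta_{j+1}\le\Delta_j-\frac{\Delta_j^2}{m(4+2\Delta_j)}.
$$
The function $\Phi(x)=4/x-2\log x$ is convex, with derivative $-(4+2x)/x^2$. Hence $\Phi(\Delta_{j+1})\ge\Phi(\Delta_j)+1/m$ as long as $\Delta_{j+1}>0$. If $\Delta_{k+1}>\varepsilon$, summing gives
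$$
\frac km\le\Phi(\Delta_{k+1})-\Phi(\Delta_1)<\frac4\varepsilon+2\log\frac{\Delta_1}\varepsilon,
$$
which contradicts the condition on $k$. ∎

**Proof of Corollary 5.** Theorem 4 gives $\limsup_kD(q_k)\le D(q)$ for every $q\in\mathcal C$. Since $q_k\in\mathcal C$, we obtain $D(q_k)\to D^\star$. Theorem 1 gives the second claim. ∎

**Proof of Theorem 6.** By Lemma 3(b), Lemma 11 applies with $A=c^2+1\le2c^2$ and
$$
e_j=\frac{2c^2}j+\mathbb E\Big[\Big(\ell+\log_+\frac j{2c^2}\Big)\mathbf 1\{j\le2s\}\Big].
$$
If $j<k$ and $j\le2s$, then $j\le2s_k$. The sum of all such $j$ is at most $4s_k^2$. Therefore
$$
\sum_{j<k}je_j\le2c^2k+4\,\mathbb E\Big[s_k^2\Big(\ell+\log_+\frac{s_k}{c^2}\Big)\Big].
$$
Substitute this into Lemma 11 and use $\Delta_1^+\le\mathbb E\ell$. ∎

**Proof of Corollary 7.** (a) We have $s_k^2/k\le s$ and $s_k^2/k\to0$ almost surely, so dominated convergence applies.

(b) Use $\ell\le B$, $s_k\le k$, $\mathbb Es_k^2\le kc^2$ and $c^4\le kc^2$. These give
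$$
\Delta_k\le\frac{c^2}{k}\Big(24+80B+16\log\frac k{c^2}\Big).
$$

(c) Here $\ell\le\log V$ and $s\le V$. Both $c^4$ and $\mathbb Es_k^2$ are at most $c^2\min(k,V)$. ∎

**Proof of Theorem 8.** For any atom $\phi$, the inequalities $\phi\le H$ and $x/(1+x)\le\log(1+x)$ give
$$
\int E_j\phi\le\frac1{G_j}\,\mathbb E\frac{\beta_j\phi}{q_j+\beta_j\phi}\le\frac1{G_j}\,\mathbb E\log\Big(1+\beta_j\frac\phi{q_j}\Big)\le1 .
$$
So each $E_j$ is an e-variable, and so is the average $\bar E_k$.

For the growth bound we may assume that its right side is finite. For $u,z\ge0$, concavity gives
$$
\log(u+z)\le\log(1+z)+\frac{u-1}{1+z}\le2\log(1+z)+u-1 .
$$
Take $u=q_j/q^\star$ and $z=\beta_jH/q^\star$. Theorem 1 gives $\mathbb Eu\le1$. For $j\ge k$ it follows that
$$
D^\star-\mathbb E\log E_j=\mathbb E\log(u+z)+\log\frac{G_j}{\beta_j}\le2\,\mathbb E\log\Big(1+\frac{2H}{kq^\star}\Big)+\frac{G_j-\beta_j}{\beta_j}.
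$$
By (2), $G_j-\beta_j\le D(q_j)-D(q_{j+1})$. Average over $k\le j<2k$ with weights proportional to $\beta_j$. Since $\sum_j\beta_j\ge1$ and $D(q_{2k})\ge D^\star$, the last terms contribute at most $D(q_k)-D^\star$. Concavity of the logarithm transfers the bound to $\bar E_k$.

If $\mathbb E\log_+(H/p)<\infty$, then $\mathbb E\log_+(H/q^\star)<\infty$. The bound then tends to zero by Corollary 5 and dominated convergence. With $M$ atoms, $\mathbb E[H/q^\star]\le M$ by Theorem 1, so the envelope term is at most $4M/k$. Theorem 4 with $m=M$ bounds $D(q_k)-D^\star$. ∎

**Proof of Theorem 9.** We may assume $D(q)<\infty$.

(a) We use the affinity argument of Barron and Cover [1]. The $k$ weights of $\hat q_k$ are deterministic. Replacing each of its atoms by a corresponding $\psi_i$ gives a density $\bar q$ with $\hat q_k\le(1+1/n)\bar q$. This density belongs to a fixed list of at most $N^k$ densities.

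For each $g$ in the list with $a(g):=\int\sqrt{pg}>0$, the variable
$$
Z(g)=a(g)^{-n}\prod_t\sqrt{g(X_t)/p(X_t)}
$$
has mean one. Jensen's inequality gives $\mathbf E\log Z(\bar q)\le k\log N$. Writing $P_n$ for the empirical mean, we obtain
$$
2\,\mathbf E\,h^2(p,\bar q)\le\mathbf E[-2\log a(\bar q)]\le\mathbf E\,P_n\log\frac p{\hat q_k}+\frac{2k\log N+1}n .
$$
Also $h^2(\hat q_k,\bar q)\le\int(\hat q_k-\bar q)^+\le1/n$. The triangle inequality gives $h^2(p,\hat q_k)\le2h^2(p,\bar q)+2/n$. Finally, Theorem 4 for the empirical measure gives
$$
P_n\log\frac p{\hat q_k}\le P_n\log\frac pq+\frac{8m}k+\frac{16m^2P_n\ell}{k^2}.
$$
Take expectations and combine the three bounds.

(b) The weights $w_t$ sum to one, so $w_{n+1}(i)\le1$. As in [13], this implies
$$
\sum_{t\le n}\log\Big(1+\beta\frac{\psi_i(X_t)}{\hat p_t(X_t)}\Big)\le\log N+n\beta\qquad\text{for every }i.
$$
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the sample. We apply Lemma 3(b) with $X=X_T$ and $Y=\hat p_T(X_T)$. Its integrability condition holds because
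$$
\frac{q_1}{2N(1+\beta)^n}\le\hat p_t\le\sum_i\psi_i .
$$
Since $\log(1+ax)\le a\log(1+x)$ for $a\ge1$, we have $G\le(1+1/n)(\beta+n^{-1}\log N)$. Now $\beta(c^2+1)\le2r$, $1/n\le r$ and $\log N/(n\beta)=r$. Therefore
$$
\Delta\le e(\beta)+(1+2r)(1+r)^2-1\le e(\beta)+11r .
$$
We finish with the usual averaging step [17]. Since $X_t$ is independent of $\hat p_t$ and $D$ is convex,
$$
\Delta=\frac1n\sum_t\mathbf E\,D(\hat p_t)-D(q)\ge\mathbf E\,D(\hat p)-D(q).
$$
Substituting $\beta c^2=r$ into $e(\beta)$ gives the claim. ∎

**Proof of Theorem 10.** Both examples contain an extra point $*$ with $P(*)=0$. For a density $q'$, put $u=q'/p$ and $\chi(u)=u-1-\log u\ge0$. Then
$$
D(q')=(1-\mathbb Eu)+\mathbb E\chi(u), \tag{4}
$$
and both terms are nonnegative.

(a) Let $b=m/2$. Under $P$, draw $I$ uniformly from $\{1,\dots,b\}$ and independent uniform signs $\xi_0,\dots,\xi_k$. The dictionary consists of

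- the initial atom $q_1=(P+\delta_*)/2$;
- the $m$ *true* atoms $p\cdot b\,\mathbf 1\{I=i\}(1\pm\xi_0)$, whose average is $p$;
- the *decoys* $p\cdot b\,\mathbf 1\{I=i\}(1+\xi_j)$, for $1\le i\le b$ and $1\le j\le k$.

Suppose that no true atom has been returned before some call. The query then involves neither $\xi_0$ nor some $\xi_j$ with $j\ge1$. By symmetry, each true atom has the same score as a decoy with index $j$, for every $\beta$. The oracle can therefore avoid the true atoms in all $k$ calls.

Let the output have weight $\eta$ on $q_1$ and use $k_i$ decoys in block $i$, so that $\sum_ik_i\le k$. On $\{I=i\}$,
$$
u=\mu_i+\sum_jv_{ij}\xi_j,\qquad\mu_i=\frac\eta2+\sum_jv_{ij},\qquad v_{ij}\ge0 .
$$
We may assume $\mu_i>0$, since otherwise $D(q')=\infty$. The variable $Z=\sum_jv_{ij}\xi_j/\mu_i$ is symmetric and lies in $[-1,1]$. Hence
$$
\mathbb E[-\log(1+Z)]=-\tfrac12\,\mathbb E\log(1-Z^2)\ge\tfrac12\,\mathbb EZ^2 .
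$$
Since $\mathbb Eu=1-\eta/2$, identity (4) gives
$$
D(q')\ge\frac\eta2+\frac1b\sum_i\Big(\chi(\mu_i)+\frac{\sum_jv_{ij}^2}{2\mu_i^2}\Big).
$$
If $\eta\ge1/2$, we are done. Otherwise consider a block with $k_i\le2k/b$. At least half of the blocks are of this kind.

If $\mu_i\le1/2$, the block's summand is at least $\chi(1/2)>0.19\ge b/(16k)$. If $\mu_i>1/2$, then $\sum_jv_{ij}\ge\mu_i/2$, and by Cauchy–Schwarz the summand is at least $1/(8k_i)\ge b/(16k)$. Thus $D(q')\ge b/(32k)=m/(64k)$.

(b) Put $\lambda=(c^2-1)/(2k-1)$, so that $c^2/(4k)\le\lambda\le c^2/k$. Define
$$
\phi_i=(1-\lambda)\delta_0+\lambda\delta_i\quad(1\le i\le2k),\qquad P=\frac1{2k}\sum_i\phi_i,\qquad q_1=e^{-B}P+(1-e^{-B})\delta_* .
$$
Then $p\le e^Bq_1$. For the uniform mixing measure, $s(0)=1$ and $s(i)=2k$ for $i\ge1$. Hence $\mathbb Es=1+\lambda(2k-1)=c^2$.

Let $q'$ be a $k$-mixture with weight $\eta$ on $q_1$. At least $k$ of the atoms $\phi_i$ are absent from it, so $u=\eta e^{-B}$ on a set of probability at least $\lambda/2$. We may therefore assume $\eta>0$. Moreover, $1-\mathbb Eu=\eta(1-e^{-B})\ge\eta/2$. By (4),
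$$
D(q')\ge\frac\eta2+\frac\lambda2\Big(B+\log\frac1\eta-1\Big).
$$
The right side is smallest at $\eta=\lambda$, where it equals $(\lambda/2)(B+\log(1/\lambda))$. The bounds on $\lambda$ complete the proof. ∎
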